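\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\title{Waiting time tail probabilities in 2-class non-preemptive M/M/1 queues:\\ EXPSPACE-completeness and the limits of parametrized policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mean waiting times, optimal control of a 2-class single server queue is a search over one parameter. The achievable region is a line segment, and several dynamic priority schemes are \emph{complete}, that is, they achieve all of it. We ask whether this approach extends to waiting time tail probabilities. The model is the 2-class M/M/1 queue under non-preemptive, work conserving and non-anticipative scheduling. The four rates, a list of deadlines for class 1 and an accuracy are part of the input.

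We prove that minimizing a nonnegative combination of the probabilities of missing these deadlines and the mean waiting time of class 2 is EXPSPACE-complete. It is PSPACE-complete when the data are written in unary. Deciding whether given upper bounds on the same quantities can be met is EXPSPACE-complete under Turing reductions. Two consequences follow. Unless PSPACE equals MA, no parametrized family with polynomial time decisions is even approximately complete for tail probabilities in all such queues. Unconditionally, there are queues for which every sufficiently accurate description of the achievable region by polynomial inequalities has superpolynomial size. The hard instances have load close to one, very different service rates and a growing number of deadlines.
\end{abstract}

\section{Introduction}

Service providers often share one resource between real-time traffic and best-effort traffic. Real-time customers are promised that given delays will be exceeded with at most given probabilities. Best-effort customers are judged by their mean delay. The provider needs to know which promises can be kept together, and which scheduling policy keeps them.

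When all promises concern means, these questions have a satisfactory answer. Kleinrock's conservation law \cite{K65} and its refinements \cite{CM,SY} show that the mean waiting time vectors of a multi-class M/G/1 queue form a polytope. Control problems then become mathematical programs over this region (see \cite{Ber,BPT}). Following Mitrani and Hine \cite{MH}, a parametrized family of policies is called \emph{complete} if it achieves the whole region. Federgruen and Groenevelt \cite{FG} gave a synthesis algorithm based on delay dependent priority. Gupta, Hemachandra and Venkateswaran \cite{GHV} proved that earliest due date, priority jump, relative priority and probabilistic priority are all complete for two classes, and used this to reduce several control problems to the choice of one number.

One of those problems is a data network in which the real-time class has a bound on a tail probability \cite[Section 4.2]{GHV}. It is handled there by an exponential approximation, which turns the tail constraint into a constraint on a mean. To remove the approximation one would need the achievable region for tail probabilities, and a family which is complete for it. First steps towards such regions are cited in \cite{GHV}. Simple policies are known to be optimal for nonlinear delay criteria in heavy traffic \cite{VM,AO} and for very large delays \cite{SR,YS}. Outside these regimes little is known. For the preemptive 2-class M/M/1 queue with one convex and one linear delay cost, Gurushankar, Li, Harchol-Balter and Scheller-Wolf \cite{GLHS} recently found the best non-decreasing index policy, and left optimization over all policies open.

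On the negative side, the closest result is that of Papadimitriou and Tsitsiklis \cite{PT}: optimal control of queueing networks is complete for exponential time. There the network and its customer classes are part of the input. Hardness is also known for cost quantiles in Markov decision processes \cite{HK}, for online stochastic matching \cite{PPSW} and for stochastic scheduling on parallel machines \cite{MPUZ}. In each case the computation is encoded in the structure of a large system. A 2-class M/M/1 queue has no such structure, since four rates describe it.

We show that this queue is nevertheless hard for exponential space. All results concern non-preemptive, work conserving and non-anticipative policies, with the rates, the deadlines and the accuracy as input. Our contributions are the following.
\begin{enumerate}
\item The exact complexity of optimal control with penalties on tail probabilities (Theorem \ref{thm:main}).
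\begin{itemize}
\item[-] It is EXPSPACE-complete for binary data and PSPACE-complete for unary data.
\end{itemize}
\item Consequences for the achievable region approach.
\begin{itemize}
\item[-] Feasibility of a list of service level guarantees is EXPSPACE-complete under Turing reductions (Theorem \ref{thm:sla}).
\item[-] No efficient parametrized family is complete for tail probabilities, unless PSPACE $=$ MA (Theorem \ref{thm:family}).
\item[-] The achievable region has in general no accurate description of polynomial size by linear, semidefinite or polynomial constraints (Theorem \ref{thm:laws}).
\end{itemize}
\end{enumerate}

The mechanism is as follows. Let class 1 customers be very short and very frequent, and let class 2 occupy the server for all but a fraction $\varphi$ of the time. Let $F$ be the set of the remaining times. A class 1 customer can wait for exactly $d$ only if it arrives in $F-d$. So the fraction of class 1 whose wait is near a finite set $D$ is at most about $|D|\varphi$, and equality requires the translates $F-d$, $d\in D$, to be disjoint. The conservation law converts a reward for such waits into ordinary penalties for missed deadlines. We choose $D$ so that the translates can be disjoint only if $F$ spells out an accepted interactive proof. The scheduler plays the prover, and the random class 2 service times supply the challenges.

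Several ingredients come from elsewhere. The interactive proof is that of Shamir \cite{Sha} and Shen \cite{She}; the property we use is now called round-by-round soundness \cite{CCH}. Dense sets with forbidden differences are the subject of Motzkin's problem (see \cite{CG}). Simulating machines by periodic constraints on a line goes back at least to Orlin \cite{Orl}. Sidon sets were used to embed graphs in circulants in \cite{CGV}, and merging many constraints into one tile is in the spirit of Greenfeld and Tao \cite{GT}. The conservation law is used to eliminate the cost of class 2 in \cite{GLHS} as well.

\subsection{Paper organization}
Section \ref{sec:model} defines the model, the control problems and completeness for tail probabilities. Section \ref{sec:hard} builds the hard queues and states the main theorem. Section \ref{sec:appl} gives the applications, and Section \ref{sec:disc} discusses the cases which remain open. Proofs are in the appendices.

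\section{Tail probabilities, their achievable region and completeness}\label{sec:model}

Class $i\in\{1,2\}$ arrives as a Poisson stream of rate $\lambda_i$ and has exponential service times of rate $\mu_i$, all independent. Put $\rho_i=\lambda_i/\mu_i$ and assume $\rho=\rho_1+\rho_2<1$. Let $\mathcal F$ be the set of non-preemptive, work conserving and non-anticipative policies. Such a policy may select any waiting customer. It may use everything observed in the current busy period, as well as independent randomization. It does not know future arrivals or unfinished service times.

The queue is regenerative under each $\pi\in\mathcal F$, so it has a stationary version. Let $W_i$ be the stationary waiting time of class $i$, excluding service. For $f\ge0$,
\begin{equation}\label{eq:cycle}
\E f(W_i)=\frac{(\lambda_1+\lambda_2)(1-\rho)}{\lambda_i}\;\E\Big(\sum f(\text{wait})\Big),
\end{equation}
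where the sum is over the class $i$ customers of one busy period. The conservation law \cite{K65} states that
\begin{equation}\label{eq:law}
\rho_1\E(W_1)+\rho_2\E(W_2)=\frac{\rho W_0}{1-\rho},\qquad W_0=\frac{\rho_1}{\mu_1}+\frac{\rho_2}{\mu_2}.
\end{equation}
Given deadlines $0<d_1<\dots<d_m$, the performance vector of $\pi$ is
\[
y(\pi)=\big(\E(W_2),\ \Prob(W_1>d_1),\dots,\Prob(W_1>d_m)\big).
\]
The \emph{achievable region} is $\mathcal R=\{y(\pi):\pi\in\mathcal F\}$. It is convex by \eqref{eq:cycle}, because a policy can be drawn at random at the start of each busy period.

\subsection{Two optimal control problems}
The input of both problems contains the rates, the deadlines and an accuracy $\varepsilon>0$. All data are rational.
\begin{description}
\item[P1 (penalties).] Given weights $c=(c_0,\dots,c_m)\ge0$ and a threshold $J^\circ$, let $J^*=\inf_{\pi\in\mathcal F}c\cdot y(\pi)$. Distinguish $J^*\le J^\circ$ from $J^*\ge J^\circ+\varepsilon$.
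\item[P2 (service levels).] Given bounds $b=(b_0,\dots,b_m)$, distinguish the case where some $\pi\in\mathcal F$ has $y(\pi)\le b$ from the case where no $\pi\in\mathcal F$ has $y(\pi)\le b+\varepsilon\mathbf 1$.
\end{description}
Either answer is allowed inside the gap. Our lower bounds therefore apply to the exact questions too.

The \emph{magnitude} $N\ge2$ of an instance is the largest among $2$, $m$ and the absolute values of all numerators and denominators in it. With unary data, $N$ is polynomially related to the input length. With binary data it is at most exponential in that length.

We uniformize the queue at rate $\nu=\lambda_1+\lambda_2+\mu_1+\mu_2$. An \emph{event} is an arrival or a potential service completion of one of the classes.

\begin{lem}\label{lem:busy}
Uniformly over $\pi\in\mathcal F$, a busy period has more than $j$ events with probability at most $2\exp(-j/N^{O(1)})$. The fourth moments of its length and of its number of customers are at most $N^{O(1)}$, and so are $\E(W_1^2)$ and $\E(W_2^2)$.
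\end{lem}
\begin{proof} See Appendix \ref{app:busy}. \end{proof}

\subsection{Efficient parametrized families}
The set $\mathcal F$ is itself complete, so the notion is useful only for families which are simple in some sense. We ask for very little. An \emph{efficient family} is a randomized polynomial time algorithm which selects the next customer. It receives
\begin{itemize}
\item the rates, the deadlines and an accuracy $\varepsilon$, in unary;
\item a parameter string of $N^{O(1)}$ bits;
\item the history of the current busy period, with times rounded to $N^{O(1)}$ bits.
\end{itemize}
Each parameter string defines a policy in $\mathcal F$. The schemes of \cite{GHV}, run with finite precision, are of this kind. So are index policies with efficiently computable indices.

The family is \emph{tail complete} if, for all rates, deadlines and $\varepsilon$, and every $\pi\in\mathcal F$, some parameter string gives a policy $\pi'$ with $y(\pi')\le y(\pi)+\varepsilon\mathbf 1$. We do not require that this string be easy to find.

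\section{Complexity of optimal control}\label{sec:hard}

Fix a language $L$ decidable in space $T=T(n)$, where $T(n)=n^a$ or $T(n)=2^{n^a}$ for a positive integer $a$. Let $x$ be an input of length $n$. Throughout, $n$ is large enough in terms of $L$, and $k=\lceil\log_2T\rceil^2$. We pass from $x$ to constraints on words, then to a set of integers, and then to a queue.

\subsection{Legal words}
Given relations $R_\ell\subseteq\Sigma^2$ on an alphabet $\Sigma$, indexed by a set $\mathcal L_0$ of lags, call a word $\sigma_1\sigma_2\cdots$ \emph{legal} if $(\sigma_t,\sigma_{t+\ell})\in R_\ell$ whenever $\ell\in\mathcal L_0$ and both letters exist.

\begin{lem}\label{lem:words}
In time polynomial in $n$ one can compute powers of two $4\le B<C<H=T^{O(1)}$ and an alphabet $\Sigma$ whose letters have a phase in $\Z/B\Z$, all depending only on $n$, and relations $R_\ell$ for $\ell\in\mathcal L_0=\{1,B,C-1,C,C+1\}$, depending on $x$, with the following properties.
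\begin{enumerate}[(a)]
\item No $R_\ell$ relates a letter to itself, and $R_1$ increases the phase by one.
\item If $x\in L$, there is a set $\mathcal T$ of legal words, containing the empty word, in which every word has at least $k$ one-letter extensions.
\item Let $x\notin L$. Consider a random finite word with three given initial letters, which is always legal or whose reversal is always legal. Suppose that, given any prefix of length at least three, each particular letter comes next with probability at most $1/2$. Then the expected length of the word is at most $4H$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app:words}. \end{proof}

\subsection{Packings by translates of one set}
We write the $i$th letter of a word as a small displacement of the time $iQ$. Legality then follows from the disjointness of translates of a single set.

\begin{lem}\label{lem:pack}
In time polynomial in $n$ one can compute an integer $Q$, an injective map $\omega:\Sigma\to\Z\cap[0,Q/20]$ and a set $D^*$ of positive integers, all depending only on $n$, and a subset $D\subseteq D^*$, depending on $x$. They satisfy $100\le Q\le n^{O(1)}$, $|D^*|\le Q/20$, $\max D^*=T^{O(1)}$, $1\in D-D$ and the following.
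\begin{enumerate}[(a)]
\item If $\sigma_1\sigma_2\cdots$ is legal and $y_i\in iQ+\omega(\sigma_i)+[0,1)$, then the intervals $[y_i-d,\,y_i+1-d)$, over all $i$ and all $d\in D$, are pairwise disjoint.
\item Let $x\notin L$. Let $X$ be a stationary random subset of $\Z$ in which no two distinct points differ by an element of $D-D$. If $\Prob\big(t\in X\mid X\cap(-\infty,t)\big)\le1/6$ for all $t\in\Z$, then
\[
\Prob(0\in X)\le\frac1Q\Big(1-\frac1{20H}\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app:pack}. \end{proof}

\subsection{The queue}
Put $K=|D|$, $\varphi=1/Q$ and
\[
I_0=\Big\lceil\frac{\max D^*+1}{Q}\Big\rceil+1,\qquad D'=\Z\cap[(I_0-1)Q,(I_0+3)Q],\qquad U=\max\{(I_0+3)Q,\ 20HQ^3\}.
\]
Thus $U=T^{O(1)}$, and $U\to\infty$ with $n$. The queue and two tolerances are defined by
\begin{equation}\label{eq:queue}
\mu_1=U^{70},\quad \rho_1=\varphi-U^{-50},\quad \mu_2=\tfrac16,\quad \rho_2=1-\varphi,\qquad \tau=U^{-3},\quad\delta=U^{-5}.
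\end{equation}
These depend only on $n$. We have not tried to reduce the exponents. The next two lemmas show that the mass which a policy can place near $D$ reveals whether $x\in L$.

\begin{lem}\label{lem:no}
If $x\notin L$, then every $\pi\in\mathcal F$ satisfies $\Prob(\dist(W_1,D)\le\tau)\le K\varphi-1/(2U)$.
\end{lem}
\begin{proof} See Appendix \ref{app:no}. \end{proof}

\begin{lem}\label{lem:yes}
If $x\in L$, then some $\pi\in\mathcal F$ satisfies
\[
\Prob(\dist(W_1,D)\le\delta)\ge K\varphi-O(U^{-5}),\qquad
\E\big((W_1+2)\mathbf 1_{\{\dist(W_1,D\cup D')>\delta\}}\big)=O(U^{-5}).
\]
\end{lem}
\begin{proof} See Appendix \ref{app:yes}. \end{proof}

The second estimate says that nearly all other class 1 waits are close to the short list $D'$. This lets us use the conservation law with only polynomially many deadlines. Together with a matching upper bound, it gives our main result.

\begin{thm}\label{thm:main}
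Problem P1 for the 2-class M/M/1 queue is EXPSPACE-complete when the data are in binary, and PSPACE-complete when they are in unary. Both statements hold under polynomial time many-one reductions.
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

By the space hierarchy theorem, the binary problem cannot be solved with polynomial memory. No unproved conjecture is needed for this. The unary statement shows that hardness persists when the deadlines, the ratio of the service rates, $1/(1-\rho)$ and $1/\varepsilon$ are all polynomially bounded.

\section{Applications to the achievable region approach}\label{sec:appl}

\subsection{Service level guarantees in a data network}
In \cite[Section 4.2]{GHV} the real-time class specifies one delay bound and one violation probability, and the best-effort class is judged by its mean. Problem P2 is the corresponding feasibility question for a list of such pairs, with exponential service times. It contains only upper bounds on delays.

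\begin{thm}\label{thm:sla}
Problem P2 with binary data is EXPSPACE-complete under polynomial time Turing reductions.
\end{thm}
\begin{proof} See Appendix \ref{app:sla}. \end{proof}

\subsection{Complete parametrized families}
One might hope that the difficulty lies only in finding the right parameter. But a good parameter of an efficient family would be a short certificate, which could be checked by simulation. Recall that MA is the class of problems with short certificates and a randomized polynomial time check.

\begin{thm}\label{thm:family}
If some efficient family is tail complete for 2-class M/M/1 queues, then $\mathrm{PSPACE}=\mathrm{MA}$, and in particular the polynomial hierarchy collapses.
\end{thm}
\begin{proof} See Appendix \ref{app:family}. \end{proof}

\subsection{Conservation laws}
For two classes, the region of means is given by \eqref{eq:law} and two inequalities. For tail probabilities there is no short description, even if nonlinear laws and auxiliary variables are allowed, and even if the description may be tailored to the queue.

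\begin{thm}\label{thm:laws}
There are 2-class M/M/1 queues, lists of deadlines and accuracies $\varepsilon_n>0$, computable in time polynomial in $n$, with the following property for all large $n$. Take any system of polynomial inequalities with integer coefficients, in the performance vector and any number of auxiliary real variables. If the projection of its solution set is within Hausdorff distance $\varepsilon_n$ of $\mathcal R$ in the maximum norm, then the system has more than $2^{n-1}$ bits.
\end{thm}
\begin{proof} See Appendix \ref{app:laws}. \end{proof}

A semidefinite constraint can be written as polynomially many quadratic equations. Hence rational linear and semidefinite formulations of this accuracy also need $2^{\Omega(n)}$ bits.

\section{Discussion}\label{sec:disc}
The 2-class queue is the simplest setting in which completeness solves control problems for means. We have shown that the same queue can encode any exponential space computation once a list of tail probabilities matters. A general theory for tail probabilities must therefore restrict the data, restrict the costs or accept an approximation.

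Our instances indicate which restrictions might help. They have load close to one, widely separated service rates, many deadlines and a shrinking tolerance. Their delay cost is a staircase and is not convex. The proof also uses the ban on preemption. We make no claim about a fixed number of deadlines, a fixed accuracy, equal service rates, convex costs or preemptive service. In particular, the problem of \cite{GHV} with one deadline and unit service times is not covered, and its exact solution remains open.

\appendix
\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{lem:busy}}\label{app:busy}
Let $n_i$ be the number of class $i$ customers present. Whichever class is in service, $n_1/\mu_1+n_2/\mu_2$ has mean increment $-(1-\rho)/\nu$ per event. Its initial value and its increments are at most $N$ in absolute value. Also $1-\rho\ge N^{-4}$ and $\nu\le4N$. Azuma's inequality gives the tail bound. A busy period is longer than $t$ only if it has more than $j$ events or its first $j$ spacings add up to more than $t$. Taking $j=\lfloor\nu t/2\rfloor$ gives the same kind of bound for its length. No wait exceeds this length, so \eqref{eq:cycle} bounds $\E(W_i^2)$. \qed

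\subsection{Proof of Lemma \ref{lem:words}}\label{app:words}

\textbf{The verifier.} In time $T^{O(1)}$ one can write a quantified Boolean formula which is true exactly when $x\in L$. We use the protocol of \cite{Sha,She} for this formula (see also \cite[Section 8.3]{AB}). It works over any finite field $\mathbb F$ and has the following properties, for some $p=T^{O(1)}$ independent of $\mathbb F$.
\begin{itemize}
\item There are at most $p$ rounds. In each, the prover sends a univariate polynomial of degree at most $p$ and then receives a challenge in $\mathbb F$. Acceptance is decided from the transcript in time polynomial in $T$ and $\log|\mathbb F|$.
\item In each round the earlier challenges determine a \emph{correct} polynomial of degree at most $p$. If $x\in L$, a prover who sends the correct polynomials is accepted for every sequence of challenges.
\item If $x\notin L$, acceptance requires a round in which the prover's polynomial is incorrect but agrees with the correct one at the challenge. Call such a challenge \emph{bad}. A round has at most $p$ bad challenges, and they are determined before the challenge is drawn.
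\end{itemize}
Let $r=\lceil\log_2(2p^2)\rceil$. A challenge will be a string of $r$ \emph{digits} from $\{1,\dots,2k\}$. These strings embed in the field with $2^{r\lceil\log_2 2k\rceil}$ elements, which can be constructed deterministically in time polynomial in its degree \cite{Sho}.

We run the protocol on a Turing machine with one one-way infinite tape, initially blank, with $x$ built into the transition table. The machine is offered a digit at each step. A \emph{prover step} writes the parity of the digit, a \emph{challenge step} writes the digit, and all other steps ignore it. The head stays in place at prover and challenge steps, and never moves left from the first square. Whatever the digits, the machine enters an absorbing accepting or rejecting state within $T'=T^{O(1)}$ steps. Its states and tape symbols depend only on $n$, and there are $n^{O(1)}$ of them.

Let $B\ge4$ be the least power of two with $2^{B/2}>T'+2$. Put $C=B2^{B/2}$ and $H=B2^B$.

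\textbf{Cells.} We lay out repeated computations on a line by a recursion
\begin{equation}\label{eq:rec}
\gamma_t=\Phi(\gamma_{t-1},\gamma_{t-B},\gamma_{t-C+1},\gamma_{t-C},\gamma_{t-C-1};\chi_t),
\end{equation}
where $\chi_t$ is a digit. The cell $\gamma_t$ has the following fields.
\begin{enumerate}
\item A phase, equal to that of $\gamma_{t-1}$ plus one modulo $B$. A \emph{block} consists of $B$ cells starting at phase $0$.
\item For each $\ell\in\mathcal L_0$, a toggle bit opposite to the corresponding bit of $\gamma_{t-\ell}$.
\item A counter bit and a carry. They result from adding the incoming carry to the counter bit of $\gamma_{t-B}$. The incoming carry is $1$ at phase $0$ and is the carry of $\gamma_{t-1}$ otherwise. So successive blocks count modulo $2^B$.
\item Two flags, reset at phase $0$, which record whether the lower $B/2$ bits, and whether all bits, of the current block have been zero so far. A \emph{row} starts after a block whose lower half is zero, and a \emph{cycle} starts after a zero block. A third flag is set when a cycle starts and cleared when the next row starts. Rows have length $C$ and cycles have length $H$.
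\item A tape symbol, together with the state if the head is on this square. In the first row of a cycle these fields form the initial configuration. In later rows they follow from the cells at lags $C-1$, $C$ and $C+1$ by one step of the machine. The digit offered is the digit $\chi_t$ at the square of the head. The first cell of a row disregards lag $C+1$.
\end{enumerate}
The head never reaches the last square of a row and never moves left from the first. Hence the rows of a cycle are the configurations of one complete computation.

\textbf{Letters.} A letter is a tuple of arguments of $\Phi$. Its \emph{value} is the resulting cell, and its phase is that of its value. A letter of phase $0$ has one more component, which is a letter of phase $B-1$. Let $(\sigma,\sigma')\in R_\ell$ if the lag $\ell$ argument of $\sigma'$ is the value of $\sigma$. For $R_1$ we make two further demands. Neither value may contain the rejecting state, and if $\sigma'$ has phase $0$, its extra component must be $\sigma$. The toggle bits and the phases give (a).

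For (b), choose cells for $t\le0$ so that a cycle starts at $t=1$, and fix the extra component of the first letter arbitrarily. Apply \eqref{eq:rec} with arbitrary digits, except that at prover steps the parity must be the next bit of the correct polynomial. Let $\mathcal T$ be the set of words so obtained. The machine never rejects, so these words are legal. At least $k$ digits are allowed at each position.

For (c), suppose first that the word is legal. Beyond position $C+1$ the values obey \eqref{eq:rec}, and each letter is determined by its digit and the earlier letters. The counter runs through all residues. So, unless the word has ended, a zero block lying beyond position $C+1$ is completed by position $2H$. From then on the word consists of correctly formed cycles.

Condition on the word up to the start of one of these cycles. If the cycle is completed, the machine accepts, so some challenge is bad. At each challenge step a specified digit corresponds to only one letter. A specified challenge therefore has conditional probability at most $2^{-r}$, and the cycle is completed with probability at most $p^22^{-r}\le1/2$. The expected length is at most $2H+2H$.

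Suppose next that the reversal is legal. A letter of phase $0$ then determines the next letter of the word, through its extra component. Such a letter occurs once in every $B$ positions. From position three on, the word continues after it with probability at most $1/2$. The expected length is at most $3+2B\le4H$. \qed

\subsection{Proof of Lemma \ref{lem:pack}}\label{app:pack}

\textbf{Allowed differences.} Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$ and put $s(\sigma)=\sigma+S\sigma^2+S^2\sigma^3$, where $S=4|\Sigma|^3$. A sum of three values of $s$ determines the first three power sums of the letters, and hence their multiset. In particular, a nonzero difference $s(\sigma')-s(\sigma)$ determines $(\sigma,\sigma')$. Put $P=20\max s$ and
\begin{align*}
\mathcal L&=\{2^j-1,\ 2^j,\ 2^j+1:\ 1\le j\le\log_2H\},\\
\mathcal K&=\{0,\dots,4P\}\cup\{\ell P+s(\sigma')-s(\sigma):\ \ell\in\mathcal L,\ \sigma,\sigma'\in\Sigma\}.
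\end{align*}
The set $\mathcal L$ contains $\mathcal L_0$, and each of its elements other than $1$ is a sum of two smaller ones. Let $v$ be the least odd integer above $\max\{5|\mathcal K|,480P\}$. Put $q=v^2+2$, $Q=qP$ and $\omega=qs$. With $R_\ell=\Sigma^2$ for $\ell\notin\mathcal L_0$, define the sets of integers
\begin{align*}
\mathcal A&=\{q(\ell P+s(\sigma')-s(\sigma))+e:\ \ell\ge1,\ (\sigma,\sigma')\in R_\ell,\ |e|\le1\},\\
\mathcal E&=\{qh+e>0:\ h\in\mathcal K,\ |e|\le2\}.
\end{align*}
We will use that an integer has at most one representation $q(\ell P+z)+e$ with $|z|\le3P/20$ and $|e|\le3$. We construct $D$ so that
\begin{equation}\label{eq:diff}
(D-D)\cap\mathcal A=\emptyset,\qquad (\{1,\dots,4Q\}\cup\mathcal E)\setminus\mathcal A\subseteq D-D.
\end{equation}

\textbf{Construction of $D$.} Put $G=4P$. Call two integers \emph{close} if their difference is $0$ or $\pm1$ modulo $q$. Let $D_1=\{0,2,\dots,2v-2\}$, and let $D_2$ consist of the positive multiples of $v$ up to $Gq+2v$. Since $v$ is odd, $D_2-D_1$ contains $\{1,\dots,Gq\}$. Distinct elements of $D_1$ are not close. Neither are distinct elements of $D_2$. Indeed, $jv=gq+e$ with $0\le g\le G$ and $|e|\le1$ makes $v$ divide $2g+e$, which forces $g=e=0$.

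An element of $D_2$ which is close to an element of $D_1$ lies in $[gq-1,gq+2v-1]$ for some $0\le g\le G$. Remove these at most $3(G+1)$ elements. At most $3(G+1)v$ of the differences $1,\dots,Gq$ are lost.

Start from $D_1$ and the rest of $D_2$. Add a pair $\{u,u+z\}$ for each lost difference $z$ which is not $0$ or $\pm1$ modulo $q$. Then add such a pair for each $z\in\mathcal E$. Each time choose $0\le u<q$ so that neither new element is close to an earlier one. The total number of elements is at most
\[
v+\big(G(v+1)+2\big)+6(G+1)v+2v\le17Gv.
\]
Each earlier element excludes at most six values of $u$, and $102Gv<q$, so the choice is possible. Translate the result by $1$ to get $D^*$. Obtain $D$ by deleting the pairs added for $z\in\mathcal E\cap\mathcal A$.

Two distinct elements of $D^*$ are close only if they form the pair of some $z\in\mathcal E$. This gives the first part of \eqref{eq:diff}. The second holds because every element of $\{1,\dots,4Q\}$ which is $0$ or $\pm1$ modulo $q$ belongs to $\mathcal E$. In particular $1\in D-D$. The stated size and time bounds follow from the construction.

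\textbf{Part (a).} Intervals with the same $i$ are disjoint because $D\subset\Z$. Suppose that those of $(i,d)$ and $(j,d')$ meet, with $i<j$. Then the integer $d'-d$ differs by less than $2$ from $(j-i)Q+\omega(\sigma_j)-\omega(\sigma_i)$. So it lies in $\mathcal A$, contrary to \eqref{eq:diff}.

\textbf{Part (b).} By \eqref{eq:diff}, a positive difference of two points of $X$ belongs to $\mathcal A$ if it is at most $4Q$ or lies in $\mathcal E$. Fix an integer $\Lambda$ and split $X\cap[1,\Lambda]$ into \emph{runs} at the gaps larger than $3Q/2$. A gap inside a run equals $q(P+s(\beta)-s(\alpha))+e$, with $|e|\le1$, for a unique pair $(\alpha,\beta)\in R_1$. Call this pair its \emph{edge}.

Take two consecutive gaps of a run, with edges $(\alpha,\beta)$ and $(\alpha',\beta')$. Their sum is in $\mathcal A$. Hence $\{\beta,\beta',\zeta\}=\{\alpha,\alpha',\zeta'\}$ as multisets, for some letters $\zeta,\zeta'$. Since $\alpha\ne\beta$ and $\alpha'\ne\beta'$, either $\beta=\alpha'$ (\emph{forward}) or $\beta'=\alpha$ (\emph{backward}). The phases exclude both holding at once.

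The direction cannot change within a run. If it did, three consecutive edges would be
\[
(\alpha,\beta),(\beta,\xi),(\alpha',\beta)\qquad\text{or}\qquad(\beta,\xi),(\alpha,\beta),(\beta,\xi').
\]
The sum of the three gaps is in $\mathcal A$. This gives $\{\beta,\xi,\zeta\}=\{\alpha,\alpha',\zeta'\}$ or $\{\xi,\xi',\zeta\}=\{\alpha,\beta,\zeta'\}$, respectively. In both cases the first two letters on the left differ in phase from the first two on the right, which is impossible.

A run $t_1<\dots<t_r$ with $r\ge3$ thus determines a word $\sigma_1\cdots\sigma_r$ and a fixed sign such that, for $\ell=1$,
\begin{equation}\label{eq:lag}
t_{i+\ell}-t_i=q\big(\ell P\pm(s(\sigma_{i+\ell})-s(\sigma_i))\big)+e_{i,\ell},\qquad|e_{i,\ell}|\le1.
\end{equation}
This extends to all $\ell\in\mathcal L$ by induction. Adding two shorter lags gives the formula with $|e_{i,\ell}|\le2$. The difference is then in $\mathcal E$, hence in $\mathcal A$, and so $|e_{i,\ell}|\le1$. For $\ell\in\mathcal L_0$, membership in $\mathcal A$ and Lemma \ref{lem:words}(a) show that $R_\ell$ contains $(\sigma_i,\sigma_{i+\ell})$ in a forward run, and the reversed pair in a backward run. So the word or its reversal is legal.

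Condition on $X$ up to the third point of a run. This fixes the sign and three letters. By \eqref{eq:lag}, a specified next letter requires $X$ to contain one of three specified later integers. This has conditional probability at most $3/6$. Lemma \ref{lem:words}(c) shows that, given that the $j$th run exists, its expected size is at most $4H$. If $Y$ is the number of points and $Y'$ the number of runs, then $\E Y\le4H\,\E Y'$.

Write $r-1$ as a sum of copies of $H$ and at most $\log_2H$ smaller powers of two, and add the equations \eqref{eq:lag}. The values of $s$ telescope. Since $\log_2H\le q\le Q/20$,
\[
t_r-t_1\ge(r-1)Q-Q/10-r/H.
\]
This also holds for $r\le2$. Adding over the runs and the gaps between them gives
\[
\Lambda\ge Y(Q-1/H)+\tfrac25QY'-\tfrac32Q.
\]
Take expectations, divide by $\Lambda$ and let $\Lambda\to\infty$. As $Q\ge100$, we get $1\ge\Prob(0\in X)\,Q\,(1+0.09/H)$, which implies (b). \qed

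\subsection{Proof of Lemma \ref{lem:no}}\label{app:no}
In the stationary queue let $F$ be the set of times at which no class 2 customer is in service. Then $\Prob(t\in F)=1-\rho_2=\varphi$. Put
\[
X=\{t\in F\cap\Z:\ t-z\notin F\text{ for all positive }z\in D-D\}.
\]
This set is stationary, and no two of its points differ by a nonzero element of $D-D$. Since $1\in D-D$, the event $t\in X$ requires that a class 2 service is in progress at time $t-1$ and ends by time $t$. Given the history up to $t-1$, this has probability at most $1/6$. By Lemma \ref{lem:pack}(b), $\Prob(0\in F\setminus X)\ge\varphi/(20H)$.

The set $D-D$ has at most $Q^2$ elements. By stationarity there are therefore distinct $d,d'\in D$ with $\Prob(d,d'\in F)\ge1/(20HQ^3)\ge1/U$. Hence
\begin{equation}\label{eq:union}
\Prob(F\cap D\ne\emptyset)\le K\varphi-1/U.
\end{equation}
Let $\Omega$ be the event that $F$ meets $[d-\tau,d+2\tau]$ for some $d\in D$. On $\Omega$, either $F$ meets $D-\tau$, or a class 2 service in progress at some time $d-\tau$ ends within $3\tau$. So \eqref{eq:union} and stationarity give $\Prob(\Omega)\le K\varphi-1/U+K\tau/2$.

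Let $Y$ be the number of class 1 arrivals in $[0,\tau)$. It is Poisson with mean $\lambda_1\tau\ge U^{66}$. If one of these customers has a wait within $\tau$ of $D$, then $\Omega$ occurs. By Campbell's formula and the Cauchy--Schwarz inequality,
\[
\lambda_1\tau\,\Prob(\dist(W_1,D)\le\tau)\le\E(Y\mathbf 1_\Omega)\le\lambda_1\tau\,\Prob(\Omega)+\sqrt{\lambda_1\tau}.
\]
The lemma follows, because $K\tau/2+U^{-33}\le1/(2U)$. \qed

\subsection{Proof of Lemma \ref{lem:yes}}\label{app:yes}
Put $I=U^7$, $\Lambda=U^8$, $M=U^{40}$ and $\eta=U^{-14}$.

\textbf{The policy.} The policy works in \emph{episodes}. Outside them it serves class 1, in order of arrival, whenever that class is present. When only class 2 is present, it starts an episode if at least $M$ customers wait. Otherwise it performs one class 2 service, which we call \emph{single}.

Measure time from the start of an episode. There are stages $i=1,\dots,I$, which build a word of $\mathcal T$. In stage $i$ take $k$ letters $\sigma$ with $\sigma_1\cdots\sigma_{i-1}\sigma\in\mathcal T$. They give $k$ disjoint intervals $iQ+\omega(\sigma)+[0,1)$. Serve class 2 until a service ends in one of these intervals. This defines a time $y_i$ and the letter $\sigma_i$. Then serve the $i$th \emph{batch} of class 1 customers, defined below.

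After stage $I$, serve class 1 in order of arrival until none is left. This \emph{clearing} ends the episode. Go to the clearing at once if $M$ class 2 services have been completed, or if a class 2 service of stage $i$ would start after time $(i+1)Q$. The policy is work conserving. The class 1 waits in different episodes form independent and identically distributed collections.

\textbf{The batches.} We assign a \emph{nominal time} to points $a\ge0$. If $a\in[y_j-d,y_j+1-d)$ with $d\in D$, call $a$ \emph{reserved} and give it the nominal time $a+d$. This is unambiguous by Lemma \ref{lem:pack}(a). Call the other nonnegative points \emph{free}. For $i>I_0$ and $t\in[y_i,y_i+1)$, list the free points of $t+\Z$ in increasing order. Give the nominal time $t$ to those with ranks
\[
(i-I_0-1)(Q-K)+1,\ \dots,\ (i-I_0)(Q-K).
\]
Batch $i$ consists of the class 1 customers whose arrival times have nominal times in $[y_i,y_i+1)$. They are served in order of nominal time.

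We check that this rule can be implemented. Each interval $[y_j,y_j+1)$ contains exactly one point of $t+\Z$ and lies in $[jQ,(j+1)Q)$. Let $0\le u\le(i-I_0+1)Q$. Then $u<y_i-\max D$, so only the stages $j<i$ reserve points of $[0,u]$. Each $d\in D$ reserves $u/Q$ points of $(t+\Z)\cap[0,u]$, up to an error of $2$. The number of free points in this set is thus $u(Q-K)/Q$, up to an error of $2K+1<Q-K$. Hence the free points with nominal time $t$ lie in
\[
\big((i-I_0-2)Q,\ (i-I_0+1)Q\big].
\]
They are known at time $y_i$, and their distances to $t$ belong to $D'$. All members of batch $i$ have arrived by time $y_i$. The same count shows that, if all stages are completed, every point of $[0,(I-I_0-1)Q]$ receives a nominal time.

\textbf{Good episodes.} Let $A(t)$ be the class 1 work and $A^\#(t)$ the number of class 1 customers arriving in $[0,t]$. Call the episode \emph{good} if the following hold.
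\begin{enumerate}[(i)]
\item $|A(t)-\varphi t|\le\eta$ and $|A^\#(t)/\mu_1-\varphi t|\le\eta$ for all $t\le\Lambda$.
\item There are fewer than $M$ potential class 2 completions in $[0,\Lambda]$.
\item In every stage reached, a potential class 2 completion falls in one of the $k$ intervals.
\end{enumerate}
We have $(\varphi-\rho_1)\Lambda\le\eta/2$. So Kolmogorov's inequality shows that (i) fails with probability $O(\Lambda/(\mu_1\eta^2))=O(U^{-34})$. By Markov's inequality, (ii) fails with probability at most $U^{-32}$. Finally, (iii) fails with probability at most $Ie^{-k/6}\le U^{-30}$, as $k\ge(\log_2T)^2$ and $U=T^{O(1)}$. An episode is thus bad with probability $O(U^{-30})$.

Consider a good episode and a stage $i>I_0$. Each $t\in[y_i,y_i+1)$ is the nominal time of exactly $Q$ points, all at integer distances from $t$. These distances change only when $t$ crosses a point congruent modulo $1$ to one of $0,y_1,\dots,y_{i-1}$. The points with nominal times in $[y_i,t)$ therefore form at most $Q(I+1)$ intervals, of total length $Q(t-y_i)$. By (i), the work which arrives in them differs from $t-y_i$ by at most $2\eta Q(I+1)\le\delta$. Almost surely no two customers share a nominal time. So every member of the batch starts service within $\delta$ of its nominal time, and the batch lasts at most $1+\delta$. A batch with $i\le I_0$ lasts at most $K(\varphi+2\eta)<1$.

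Each batch thus ends before the intervals of the next stage. By (ii) and (iii), all stages are completed. The clearing starts between $IQ$ and $(I+1)Q$, and involves only arrivals after $(I-I_0-1)Q$. By (i) it lasts at most $U$. We conclude that in a good episode:
\begin{itemize}
\item the number of class 1 customers is $\mu_1(I+O(U))$;
\item at least $(I-I_0)K\mu_1(\varphi-2\eta)$ of them have waits within $\delta$ of $D$;
\item all waits are within $\delta$ of $D\cup D'$, except in the first $I_0$ batches and the clearing. There are $O(\mu_1U)$ such exceptions, and each waits $O(U)$.
\end{itemize}

\textbf{Bad episodes.} Let $\Theta$ be the length of an episode and $\Xi$ its number of class 1 customers. All its class 2 services start before time $\Lambda$. Their total length is thus at most $\Lambda$ plus an exponential variable of mean $6$. The rest of the episode is spent on class 1, whose load is below $1/2$. Chernoff bounds give $\E\Theta^4=O(\Lambda^4)$ and $\E\Xi^4=O(\mu_1^4\Lambda^4)$. By Cauchy--Schwarz,
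\[
\E\big(\Xi(\Theta+2)\mathbf 1_{\{\text{bad}\}}\big)=O(\mu_1\Lambda^2U^{-15})=O(\mu_1U).
\]
Hence $\E\Xi=\mu_1(I+O(U))$. Dividing by $\E\Xi$ proves both estimates of the lemma for the customers who arrive during episodes.

\textbf{Time outside episodes.} Let $V$ be the stationary workload, whose law does not depend on the policy. For $z=1/(12M)$ the Pollaczek--Khinchine formula gives
\[
\Prob(V\le12M)\le e\,\E e^{-zV}=\frac{e(1-\rho)}{1-\rho_1\mu_1/(\mu_1+z)-\rho_2/(1+6z)}\le\frac{e(1-\rho)(2M+1)}{\rho_2}=O(U^{-10}).
\]
Let $p_s$ be the fraction of time spent in single services. Given that a single service is in progress, the customers present at its start contribute at most $6(M-1)$ to the mean workload. Later arrivals contribute $6\rho$. Markov's inequality gives $p_s/2\le\Prob(V\le12M)$.

Class 1 customers are served outside episodes exactly when they arrive outside episodes. So the fraction $p_o$ of time outside episodes satisfies $p_o=(1-\rho)+p_s+\rho_1p_o$, and $p_o=O(U^{-10})$. Since Poisson arrivals see time averages, $p_o$ is also the fraction of class 1 customers who arrive there.

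Such a customer finds either an empty system or a class 1 busy period initiated by one exponential service of mean at most $6$. In the latter case its mean wait is the mean residual initial service plus the mean wait in the M/M/1 queue of class 1 alone. This is at most $7$. These customers therefore change both estimates by $O(U^{-10})$. \qed

\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Hardness.} Use the queue \eqref{eq:queue}. By Lemma \ref{lem:busy} we can compute a power of two $Z\ge U$, with $Z=T^{O(1)}$, such that $\E(W_1-Z)^+\le\E(W_1^2)/Z\le U^{-5}$ for all policies. List $D^*\cup D'\cup\{1,2,4,\dots,Z\}$ as $z_1<\dots<z_{m+1}$. Then $m=n^{O(1)}$. Put
\[
d_j=z_j+\delta,\qquad h_j=d_j-\tau\mathbf 1_{\{z_j\in D\}},\qquad f(w)=h_1+\sum_{j=1}^m(h_{j+1}-h_j)\mathbf 1_{\{w>d_j\}}.
\]
The deadlines are $d_1,\dots,d_m$. The weights are $c_0=\rho_2$ and $c_j=\rho_1(h_{j+1}-h_j)>0$. With $g(w)=f(w)-w$, the conservation law \eqref{eq:law} gives
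\[
c\cdot y(\pi)=J_0+\rho_1\E g(W_1),\qquad J_0=\frac{\rho W_0}{1-\rho}-\rho_1h_1.
\]
Up to $d_{m+1}$, the function $f$ rounds $w$ up to the next $d_j$, and subtracts $\tau$ if $z_j\in D$. Beyond $d_{m+1}$ it equals $Z+\delta$. Hence
\begin{align*}
g(w)&\ge-\tau\mathbf 1_{\{\dist(w,D)\le\tau\}}-(w-Z)^+&&\text{for all }w\ge0,\\
g(w)&\le2\delta-\tau\mathbf 1_{\{\dist(w,D)\le\delta\}}&&\text{if }\dist(w,D\cup D')\le\delta,\\
g(w)&\le w+2&&\text{for all }w\ge0.
\end{align*}
The last bound uses the powers of two in the list.

If $x\notin L$, Lemma \ref{lem:no} gives $\E g(W_1)\ge-\tau K\varphi+U^{-4}/2-U^{-5}$ for every policy. If $x\in L$, Lemma \ref{lem:yes} gives a policy with $\E g(W_1)\le-\tau K\varphi+O(U^{-5})$. For large $n$ the two cases are separated by
\[
J^\circ=J_0+\rho_1(U^{-4}/8-\tau K\varphi),\qquad\varepsilon=\rho_1U^{-4}/4.
\]
The finitely many short inputs are handled by a table. The instance has magnitude $T^{O(1)}$, and its binary form is computed in time polynomial in $n$. Taking $T=2^{n^a}$ proves EXPSPACE-hardness. Taking $T=n^a$ proves PSPACE-hardness for unary data.

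We note for later use that the rates, the deadlines, $Z$ and $\varepsilon$ depend on $x$ only through $n$, and that $\sum_jc_j\le2Z$.

\textbf{Upper bound.} We compute $J^*$ within $\varepsilon/3$ in space $N^{O(1)}$. This proves both membership claims. By \eqref{eq:cycle} it suffices to minimize the expected cost of one busy period. That period is driven by independent exponential spacings $\xi_1,\xi_2,\dots$ of rate $\nu$ and by independent event types. Showing the fictitious completions to the scheduler gives it only independent randomness.

Choose $M'=N^{O(1)}$ large, and then $h=N^{-O(1)}$ small. Define a modified cost as follows. It is zero if the period has more than $M'$ events. Otherwise it is computed with each $\xi_j$ replaced by $h\lfloor\min(\xi_j,M')/h\rfloor$.

Consider the periods with more than $M'$ events or with a spacing above $M'$. By Lemma \ref{lem:busy} and Cauchy--Schwarz, their contribution to either expected cost is negligible. In the other periods each wait decreases by at most $M'h$. An indicator then changes only if $W_1\in(d_j,d_j+M'h]$. This requires an event in a specified interval of length $M'h$ after the arrival, so it has probability at most $\nu M'h$. We can thus choose $M'$ and $h$ so that the objective changes by at most $\varepsilon/6$, uniformly over policies.

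The modified cost depends only on the event types, the rounded spacings and the decisions. Future spacings and types are independent of the discarded digits. So backward induction on the tree of rounded histories gives its minimum over all policies. The depth and the degrees of this tree are $N^{O(1)}$. A depth first evaluation with $N^{O(1)}$ bits of precision uses space $N^{O(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:sla}}\label{app:sla}
The region $\mathcal R$ is convex, and by Lemma \ref{lem:busy} its coordinates are at most $N^{O(1)}$. By the minimax theorem,
\[
\inf_{y\in\mathcal R}\max_j(y_j-b_j)=\max_{c\ge0,\ \sum c_j=1}\ \inf_{y\in\mathcal R}c\cdot(y-b).
\]
The left side is at most $0$ in the first case of P2 and at least $\varepsilon$ in the second. Run the algorithm of Appendix \ref{app:main} on each point of a grid of mesh $N^{-O(1)}$ in the simplex. This separates the two cases in space $N^{O(1)}$.

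For hardness we reduce P1 to P2. Let $\beta=N^{O(1)}$ exceed all coordinates of points of $\mathcal R$ by at least $2$. Let $\mathcal B$ be the closure of the set of $b\in[0,\beta]^{m+1}$ which dominate a point of $\mathcal R$. It is convex and contains the unit ball about $(\beta-1)\mathbf 1$. Since $c\ge0$, the minimum of $c\cdot b$ over $\mathcal B$ is $J^*$.

Query P2 at a point $b$ of the cube, with accuracy $\varepsilon'$. A positive answer implies that $b$ is within Euclidean distance $(m+1)\varepsilon'$ of $\mathcal B$. A negative answer implies that $b$ is not in the interior of $\mathcal B$. So P2 provides a weak membership oracle for $\mathcal B$.

We apply the theorem of Yudin and Nemirovski \cite[Section 4.3]{GLS}. Given a weak membership oracle for a convex body, an inscribed ball and an enclosing ball, it minimizes a linear function over the body to any given accuracy, in time polynomial in the dimension and the binary length of the data. This solves P1. \qed

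\subsection{Proof of Theorem \ref{thm:family}}\label{app:family}
Take a unary instance of P1. Run the family with an accuracy $1/N'$, where $N'=N^{O(1)}$ is an integer with $\sum_jc_j/N'\le\varepsilon/4$. If $J^*\le J^\circ$, tail completeness gives a parameter string whose cost is at most $J^\circ+\varepsilon/3$. If $J^*\ge J^\circ+\varepsilon$, every string has cost at least $J^\circ+\varepsilon$.

Given a string, simulate $N^{O(1)}$ independent busy periods, each cut off after $N^{O(1)}$ events. Sampling the spacings with $N^{O(1)}$ bits alters the rounded histories with negligible probability. By \eqref{eq:cycle}, Lemma \ref{lem:busy} and Chebyshev's inequality, this estimates the cost within $\varepsilon/6$ with probability at least $2/3$. The simulation takes polynomial time. So unary P1 is in MA, and Theorem \ref{thm:main} gives $\mathrm{PSPACE}\subseteq\mathrm{MA}$. The class MA lies in the second level of the polynomial hierarchy, which lies in PSPACE (see \cite{AB}). \qed

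\subsection{Proof of Theorem \ref{thm:laws}}\label{app:laws}
We use a standard diagonalization, as in \cite{Kan}. Fix a universal machine. There are fewer than $2^{2^n}$ programs of length less than $2^n$. So some string of $2^n$ bits is not output by any of them within space $2^{n^2}$. Let the first such string be the truth table of $L$ on inputs of length $n$. Exhaustive search decides $L$ in space $2^{n^3}$ for large $n$.

Take the queue and the deadlines of Appendix \ref{app:main} for this language. They are the same for all $x$ of length $n$. Put $\varepsilon_n=\varepsilon/(6Z)$. Suppose that a system of at most $2^{n-1}$ bits projects to a set $\mathcal S$ within distance $\varepsilon_n$ of $\mathcal R$. For each $x$, the infimum of $c\cdot y$ over $\mathcal S$ is then within $\varepsilon/3$ of $J^*$. Hence
\[
x\in L\quad\Longleftrightarrow\quad\text{some }y\in\mathcal S\text{ satisfies }c\cdot y\le J^\circ+\varepsilon/2.
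\]
Solvability of a system of polynomial inequalities over the reals is decidable in space polynomial in its length \cite{Can}. So a program of $2^{n-1}+O(n)$ bits, which contains the system, outputs the truth table of $L$ in space $2^{O(n)}$. For large $n$ this contradicts the definition of $L$. \qed

\end{document}
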